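# Angular Bandwidth of SIGReg Targets with Prescribed Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched Isotropic Gaussian Regularization (SIGReg) compares embeddings with a target along finitely many directions. An anisotropic Gaussian target carries spherical harmonics of unbounded degree, and orthogonal frames cancel only degree two. We ask whether another target with the same covariance $\Sigma\in\mathbb R^{K\times K}$ can avoid the higher degrees. We prove that every such target has a harmonic of degree at least $D=\sqrt{\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}}-K$. Conversely, degree $(\pi^2+o(1))D$ suffices as $D\to\infty$, uniformly in dimension. The constant $\pi^2$ is optimal, and it drops to $1$ when the smallest eigenvalue does not dominate. For spectra with no dominant eigenvalue, the total variation distance from the Gaussian target to band-limited laws falls from one to zero at degree $D$, with an exact normal profile. Finally, we characterize the covariances for which orthogonal slicing can integrate a target exactly, and show that polynomially many directions can do so if and only if $D$ is bounded. High-degree harmonics are therefore forced by the covariance itself.

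## 1 Introduction

SIGReg matches one-dimensional projections of embeddings to those of a target distribution (Balestriero & LeCun, 2025). Raza (2026) extends its analysis to targets $\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=K$. The covariance enters through the degree-two harmonic $a^\top(\Sigma-I_K)a$, and the higher degrees arise when the Gaussian characteristic function exponentiates it. Orthogonal Directional Slicing (ODS) removes degree two, and that work identifies the remaining degrees as the obstacle to smaller direction budgets.

This suggests changing the target. Covariance is a degree-two quantity, so one might hope to keep $\Sigma$, give up Gaussianity, and leave nothing for ODS to miss. We study the least angular degree that a target with covariance $\Sigma$ can have.

We show that this degree is governed by $\sqrt{\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}}-K$. The lower bound has no error term and applies to all distributions. It combines an entropy inequality with the growth of polynomials along lines. The matching construction truncates the square root of a Gaussian density and then restores the covariance exactly. The same tools give the effective bandwidth of the Gaussian target and the number of directions needed to cancel all target harmonics.

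## 2 Background and related work

### 2.1 SIGReg targets and their harmonics

Let $K\ge3$, let $\sigma$ be the uniform probability measure on $\mathbb S^{K-1}$, and let $\mathcal H_\ell$ be the spherical harmonics of degree $\ell$. A probability law $Q$ on $\mathbb R^K$ enters SIGReg through

$$T_{Q,t}(a)=\mathbb E_{X\sim Q}\,e^{ita^\top X},\qquad a\in\mathbb S^{K-1},\ t\in\mathbb R.$$

Write $T^{(\ell)}_{Q,t}$ for its component in $\mathcal H_\ell$. The *angular bandwidth* $\operatorname{bw}(Q)$ is the least $L$ such that $T^{(\ell)}_{Q,t}=0$ for all $\ell>L$ and all $t$. Dilating $Q$ preserves its bandwidth. Symmetrizing $Q$ under $x\mapsto-x$ deletes the odd components and keeps the even ones.

Throughout, $\gamma$ is the standard Gaussian measure, and $c$ is a positive absolute constant that may change between occurrences.

### 2.2 Localization of polynomial densities

Band-limited targets correspond to nonnegative polynomial densities on the sphere. In fixed dimension, de Klerk & Laurent (2019) prove that the best degree-$L$ sum-of-squares density minimizes a linear function with error $\Theta(L^{-2})$. Wu (2026) studies the conflict between positivity and bandwidth, also with dimension-dependent constants. In Euclidean space, Ehm et al. (2004) find the least total variance of a band-limited density, a problem with radial symmetry. Our question prescribes the whole covariance and requires bounds uniform in dimension.

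For sums of squares, covariance bounds follow from uncertainty principles applied to each square. However, most nonnegative polynomials in many variables are not sums of squares (Blekherman, 2006). Our lower bound needs no such representation. It joins two known ideas: equilibrium-measure bounds for weighted polynomials (Mhaskar & Saff, 1985) and the extremality of Gaussian additive noise (Diggavi & Cover, 2001).

Squared Hermite expansions are a classical density model (Gallant & Nychka, 1987). Truncation of the square root of a Gaussian likelihood ratio has recently been used in mixture learning (arXiv:2612.38154). This square root is the squeezed vacuum of quantum optics, whose degree distribution is well known (Weedbrook et al., 2012). We add exact covariance matching with sharp leading constants, and converses valid for all distributions.

### 2.3 Direction designs and structured targets

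Orthogonal frames are established tools for slicing (Rowland et al., 2019; Petrovic et al., 2026). The nonnegative functions that all frames sum to the same value are quadratic (Gleason, 1957). Bannai et al. (2015) bound the size of point sets that cancel one prescribed degree. Anisotropic and non-Gaussian representations have both been proposed for JEPAs (Kang et al., 2026; Nicollier et al., 2026). To our knowledge, the harmonic cost of a covariance has not been optimized over targets.

## 3 Minimal bandwidth for anisotropic targets

Let $\Sigma\succ0$ have trace $K$. We work in an eigenbasis, so $\Sigma=\operatorname{diag}(\lambda_j)$. Define

$$L^*(\Sigma)=\min\{\operatorname{bw}(Q):Q\text{ has mean }0\text{ and covariance }\Sigma\},$$

which is even by symmetrization, and set

$$\kappa_F=\sqrt{\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}},\qquad D=\kappa_F-K,\qquad r=\lambda_{\min}(\operatorname{tr}\Sigma^{-1}-K).$$

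Here $\kappa_F$ is the Frobenius condition number of $\Sigma^{1/2}$. The quantity $r$ is an effective count of the weak directions.

**Theorem 1 (Minimal Angular Bandwidth).** *For every $\Sigma\neq I_K$,*

$$D\le L^*(\Sigma)\le\min\Big\{\pi^2,\ 1+\frac{c}{\sqrt r}\Big\}D+c(1+D^{2/3}).\tag{1}$$

*In particular, $L^*/D\to1$ whenever $D\to\infty$ and $r\to\infty$. There are also sequences with $D\to\infty$ and $L^*/D\to\pi^2$.*

If the ordinary condition number $\kappa$ is bounded, then $r\ge2D/\kappa$, so $L^*\sim D$ as soon as $D\to\infty$. We prove the lower bound in Section 3.1 and the remaining claims in Appendix A.1. Both parts use the following description of bandwidth.

**Lemma 2 (Angular Marginals).** *For $\ell\ge1$, the component $T^{(\ell)}_{Q,t}$ vanishes for all $t$ if and only if*

$$\int_{x\neq0}b(\|x\|)\,f(x/\|x\|)\,dQ(x)=0$$

*for every bounded Borel function $b$ and every $f\in\mathcal H_\ell$.*

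*Proof.* The projection $\Pi_\ell$ onto $\mathcal H_\ell$ is an average of orthogonal transformations against a multiple of the character of $\mathcal H_\ell$. It therefore acts on finite measures and commutes with the Fourier transform. The first condition thus says that $\Pi_\ell Q=0$. The measure $\Pi_\ell Q$ has no mass at the origin, and testing it against products of radial and angular functions gives the second condition. $\square$

If $\operatorname{bw}(Q)\le L$, then under any nonnegative integrable radial weight, the direction $X/\|X\|$ has a nonnegative polynomial density of degree at most $L$. Conversely, a law with a degree-$L$ polynomial density against a rotation-invariant measure has bandwidth at most $L$.

### 3.1 An entropy bound for polynomial densities

The next inequality limits the mass that a low-degree density can place on an anisotropic set.

**Proposition 3 (Anisotropic Mass Bound).** *Let $p$ be an even polynomial probability density on $(\mathbb S^{K-1},\sigma)$ of degree at most $L$. Let $E$ be a Borel set of mass $\eta=\int_Ep\,d\sigma>0$, and put $s_j=\eta^{-1}\int_Ea_j^2p\,d\sigma$. For all $\alpha>0$ and all $v_j>0$ with $\sum_jv_j=1$,*

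$$\log\frac1\eta\ \ge\ \sum_{j=1}^K\operatorname{arsinh}\Big(\alpha\sqrt{v_j/s_j}\Big)-(K+L)\operatorname{arsinh}\alpha.\tag{2}$$

*Proof.* We may take $L$ even and extend $p$ to a nonnegative homogeneous polynomial of degree $L$. Consider the probability density $F(x)\propto p(x)e^{-(K+L)\|x\|^2/2}$ on $\mathbb R^K$. Under $F$, the direction has density $p$, and the radius is independent of it with second moment one.

Let $X$ have law $F$ conditioned on $X/\|X\|\in E$, so that $\mathbb EX_j^2=s_j$. Let $G\sim\mathcal N(0,\operatorname{diag}v)$ be independent of $X$. For $\tau\ne0$, put $Y=(X+\tau G)/\sqrt{1+\tau^2}$. With $h$ denoting differential entropy, Gibbs' inequality and the definition of $X$ give

$$\mathbb E\log F(Y)\le-h(Y),\qquad\mathbb E\log F(X)=-h(X)+\log\eta.$$

Since $\mathbb E\|Y\|^2=\mathbb E\|X\|^2=1$, the quadratic terms cancel on subtraction. Homogeneity then yields

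$$\mathbb E\log\frac{p(X+\tau G)}{p(X)}\le\log\frac1\eta+\frac{K+L}2\log(1+\tau^2)-\big[h(X+\tau G)-h(X)\big].$$

The bracket is the mutual information $h(G)-h(G\mid X+\tau G)$. The best linear estimate of $G_j$ from $X_j+\tau G_j$ has mean squared error $v_j/(1+\tau^2v_j/s_j)$. Subadditivity and the Gaussian maximum-entropy bound therefore give

$$\mathbb E\log\frac{p(X+\tau G)}{p(X)}\le\log\frac1\eta+\frac{K+L}2\log(1+\tau^2)-\frac12\sum_j\log\Big(1+\frac{\tau^2v_j}{s_j}\Big).\tag{3}$$

We now average over $\tau=\alpha/\cos\Theta$, with $\Theta$ uniform on $[0,\pi]$. By Jensen's formula, for $z\in\mathbb C$,

$$\mathbb E\log|\cos\Theta-z|=\log\big|z+\sqrt{z^2-1}\big|-\log2,$$

where the square root is chosen to make the modulus at least one. Subtracting the case $z=0$ shows that, for $\zeta\in\mathbb C$ and $b>0$,

$$\mathbb E\log|1-\zeta\tau|\ge0,\qquad\tfrac12\,\mathbb E\log(1+b^2\tau^2)=\operatorname{arsinh}(\alpha b).\tag{4}$$

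For fixed $X$ and $G$, the ratio $p(X+\tau G)/p(X)$ factors as $\prod_i(1-\zeta_i\tau)$. Hence the left side of equation 3 has nonnegative average. Fubini's theorem applies because $\log p(X)$ and $\log^+p(X+\tau G)$ are integrable over $(X,G,\Theta)$. Averaging the right side with equation 4 proves equation 2. $\square$

**Corollary 4 (Covariance Uncertainty Principle).** *Let $p$ be any polynomial probability density of degree at most $L$ on $(\mathbb S^{K-1},\sigma)$. Then*

$$\operatorname{tr}\Big[\Big(\int aa^\top p(a)\,d\sigma(a)\Big)^{-1}\Big]\le(K+L)^2.\tag{5}$$

*Consequently, $L^*(\Sigma)\ge D$.*

*Proof.* Symmetrize $p$ and diagonalize its second moment. Take $E=\mathbb S^{K-1}$ in equation 2, divide by $\alpha$, and let $\alpha\to0$. This gives $\sum_j\sqrt{v_j/s_j}\le K+L$, and the choice $v_j\propto1/s_j$ proves equation 5.

For a target with covariance $\Sigma$ and bandwidth $L$, apply Lemma 2 with the radial weight $\|x\|^2/K$. The resulting density has second moment $\Sigma/K$, so $\kappa_F\le K+L$. $\square$

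### 3.2 Targets of near-minimal bandwidth

For a positive diagonal matrix $C=\operatorname{diag}(C_j)$ of any size, define

$$J(C)=\tfrac12\operatorname{tr}(C+C^{-1}-2I),\qquad d_j=C_j-C_j^{-1}.$$

Let $\deg(C)$ be the least degree of a nonnegative polynomial $p$, even in each variable, such that $p\,d\gamma$ is a probability law with covariance $C$.

**Proposition 5 (Covariance-Exact Truncation).** *For every such $C$,*

$$\deg(C)\le J(C)+c(1+\|d\|_2).\tag{6}$$

The proof is in Appendix A.2. Because bandwidth is invariant under dilation, we may apply it to any multiple of $\Sigma$. The multiple that minimizes $J$ is the *balanced covariance*

$$C=\frac{\kappa_F}K\Sigma,\qquad\operatorname{tr}C=\operatorname{tr}C^{-1}=\kappa_F,\qquad J(C)=D.\tag{7}$$

Thus the leading term of the construction equals the lower bound. Only extreme eigenvalues need separate treatment, and isolated small ones produce the factor $\pi^2$.

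## 4 The effective bandwidth of the Gaussian target

An anisotropic Gaussian has infinite bandwidth, but it could still be close to a law of very small bandwidth with a different covariance. Proposition 3 lets us determine when this happens. For the balanced covariance, put $\varsigma=\|d\|_2/\sqrt2$ and $m=1+\|d\|_\infty$.

**Theorem 6 (Bandwidth Cutoff).** *Consider a sequence of covariances with $\varsigma/m\to\infty$, and integers $L$ with $(L-D)/\varsigma\to\omega\in\mathbb R$. Then*

$$\inf_{Q:\ \operatorname{bw}(Q)\le L}d_{\rm TV}\big(Q,\mathcal N(0,\Sigma)\big)\longrightarrow\frac1{\sqrt{2\pi}}\int_\omega^\infty e^{-y^2/2}\,dy.\tag{8}$$

*The infimum carries no moment constraint.*

Appendix A.3 gives the proof. The hypothesis says that $\varsigma$ diverges and no single eigenvalue dominates it. For bounded $\kappa$, it is equivalent to $D\to\infty$, and the window $\varsigma$ has order $\sqrt D$. In that regime, a vanishing change of the Gaussian target lowers its bandwidth to $(1+o(1))L^*$. Every law of bandwidth $(1-\varepsilon)L^*$, for fixed $\varepsilon>0$, is asymptotically singular to it.

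## 5 Exact directional slicing

A *slicing rule* consists of directions $a_1,\dots,a_M$ and positive weights $w_i$ summing to one, used after a Haar-random orthogonal transformation. One ODS frame is the rule $a_i=e_i$, $w_i=1/K$. Since SIGReg does not distinguish $a$ from $-a$, we call a rule *exact for $Q$* if

$$\sum_iw_i\operatorname{Re}T_{Q,t}(Ua_i)=\int T_{Q,t}\,d\sigma\qquad\text{for all }U\in O(K),\ t\in\mathbb R.$$

We say that the rule *cancels* degree $\ell$ if $\sum_iw_if(a_i)=0$ for every $f\in\mathcal H_\ell$.

**Lemma 7 (Exactness Criterion).** *A rule is exact for $Q$ if and only if it cancels every even degree $\ell\ge2$ for which some $T^{(\ell)}_{Q,t}$ is nonzero.*

*Proof.* The continuous functions integrated exactly by all rotations of the rule form a closed invariant subspace. It contains a function if and only if it contains all its harmonic components. Each $\mathcal H_\ell$ is irreducible, and $\operatorname{Re}T_{Q,t}$ is the even part of $T_{Q,t}$. $\square$

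### 5.1 When orthogonal frames suffice

Let $P_\ell$ be the Gegenbauer polynomial of $\mathbb S^{K-1}$, normalized by $P_\ell(1)=1$.

**Corollary 8 (ODS Threshold).** *ODS is exact for some centered target with covariance $\Sigma$ if and only if $\lambda_{\min}\ge K/(K+2)$. This requires $\kappa\le3$.*

*Proof.* A frame cancels degree two. It cancels no even degree $\ell\ge4$, because $\sum_iP_\ell(e_1^\top e_i)=1+(K-1)P_\ell(0)$ and

$$|P_\ell(0)|=\frac{1\cdot3\cdots(\ell-1)}{(K-1)(K+1)\cdots(K+\ell-3)}<\frac1{K-1}.$$

Hence a suitable target exists exactly when $L^*\le2$. An even density of degree at most two has the form $Ka^\top Ba$ with $B\succeq0$ and $\operatorname{tr}B=1$. Its second moment is $(I_K+2B)/(K+2)$. By Lemma 2, the attainable covariances are therefore $K(I_K+2B)/(K+2)$, each realized on the sphere of radius $\sqrt K$. $\square$

### 5.2 The direction budget for exact cancellation

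Let $M^{\rm ex}(\Sigma)$ be the least size of a rule that is exact for some centered target with covariance $\Sigma$. The rule and the target are optimized jointly.

**Theorem 9 (Exact Direction Budget).** *Let $\Sigma\ne I_K$, $L=L^*(\Sigma)$ and $\Lambda=L(L+K-2)$. Then*

$$\max\bigg\{\frac1{\sqrt{\det\Sigma}},\ 1+\frac1{\sqrt2}\Big(1+\frac{(K-2)^2}{4\Lambda}\Big)^{\frac{\Lambda}{2K-2}}\bigg\}\le M^{\rm ex}(\Sigma)\le\binom{K+L-1}{L}.\tag{9}$$

*If $D\le K$, then, up to absolute constant factors,*

$$\log M^{\rm ex}(\Sigma)\asymp(1+D)\log\Big(2+\frac K{1+D}\Big).\tag{10}$$

*If $D\ge K$, then $M^{\rm ex}\ge e^{cK}$. As $K\to\infty$, the budget is therefore polynomial in $K$ if and only if $D$ stays bounded.*

The proof is in Appendix A.4. The Cauchy–Schwarz and Kantorovich inequalities give

$$\sqrt\kappa+1/\sqrt\kappa-2\le D\le\tfrac K2\big(\sqrt\kappa+1/\sqrt\kappa-2\big),$$

so the condition number determines $D$ only within a factor $K/2$. Table 1 shows both extremes and a spike.

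**Table 1:** Lower bounds for all targets at $K=64$ and $\kappa=200$. Spectra are listed before trace normalization.

| Spectrum | $D$ | $L^*$ at least | $M^{\rm ex}$ at least |
|---|---|---|---|
| $(\sqrt{200},1,\dots,1,1/\sqrt{200})$ | 12.2 | 14 | $260$ |
| $(200,1,\dots,1)$ | 64.7 | 66 | $10^{18}$ |
| half $200$, half $1$ | 390.8 | 392 | $10^{27}$ |

## 6 Discussion and limitations

The obstruction comes from positivity. A signed measure can have any covariance with bandwidth two, while a probability measure needs degree at least $D$. Whitening the embeddings avoids the obstruction, but it changes the objective's weighting of directions and frequencies.

Our results concern exact cancellation and total variation, both of which are stricter than a small SIGReg discrepancy at moderate frequencies. The forced harmonics may have small amplitude there. The results also omit the embedding side of the loss, so they do not predict optimization thresholds. Indeed, Raza (2026) observes larger empirical budgets for spike targets than for block targets, while Table 1 orders our two-level examples the other way.

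Two regimes remain open. When $r$ stays bounded, we locate $L^*/D$ asymptotically only between $1$ and $\pi^2$. When $D\gg K$, the bounds in equation 9 need not match on the logarithmic scale.

## 7 Conclusion

We determined, with optimal leading constants, how far the harmonics of a SIGReg target can be removed while its covariance is retained. The quantity $\sqrt{\operatorname{tr}\Sigma\,\operatorname{tr}\Sigma^{-1}}-K$ governs the minimal bandwidth, locates the Gaussian cutoff, and decides whether exact slicing has polynomial cost. Beyond mild anisotropy, no choice of target makes orthogonal frames exact.

## A Proofs

Products of densities show that $\deg$ is subadditive over direct sums. Mixtures show that $\{C:\deg(C)\le L\}$ is convex, and this set contains $I$. For scalars $y>0$ we use

$$(y-y^{-1})^2=4J(y)(J(y)+2)\le8J(y)\max(y,y^{-1}).\tag{11}$$

### A.1 Proof of Theorem 1

The lower bound is Corollary 4.

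*One coordinate.* Let $n$ be even and let $\xi>0$ be a zero of the Hermite polynomial $\mathrm{He}_n$. The even polynomial $\psi=\mathrm{He}_n/(x^2-\xi^2)$ satisfies

$$\int(x^2-\xi^2)\psi^2d\gamma=\int\mathrm{He}_n\,\psi\,d\gamma=0.$$

Hence $\deg(y)\le2n-4$ for every $y$ between $\xi^2$ and $1$.

The function $f=e^{-x^2/4}\mathrm{He}_n$ solves $f''+(n+\frac12-\frac{x^2}4)f=0$. The coefficient never exceeds $n+\frac12$, and it is at least $n$ on $|x|\le\sqrt2$. By Sturm comparison, the smallest positive zero satisfies

$$\frac{\pi^2}{4n+2}\le\xi_{\min}^2\le\frac{\pi^2}{4n}.\tag{12}$$

For $n\ge9$, the coefficient exceeds one on $[2\sqrt n-5,2\sqrt n-1]$, so this interval also contains a zero. Choosing the least even $n\ge\pi^2/(4y)$, or the least even $n\ge(\sqrt y+5)^2/4$, gives

$$\deg(y)\le\frac{\pi^2}{2y}\quad(y\le1),\qquad\deg(y)\le\frac{(\sqrt y+5)^2}2\quad(y\ge1).\tag{13}$$

*Upper bound.* Take $C$ from equation 7, so that $L^*\le\deg(C)$ by Lemma 2. Put $\theta=2+D^{1/3}$. Split $C=C_-\oplus C_0\oplus C_+$ according to whether an entry is below $1/\theta$, in $[1/\theta,\theta]$, or above $\theta$. Each entry of $C_\pm$ contributes at least $\theta/8$ to $J(C)$, so there are at most $8D^{2/3}$ such entries. Write $R$ for any term bounded by $c(1+D^{2/3})$.

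Let $B=\operatorname{tr}(C_+-I)$. Since $y-1\le2J(y)+1$, we have $B\le2J(C_+)+R$. The matrix $C_+$ is a convex combination of the matrices $I+Be_je_j^\top$. Equation 13 therefore gives

$$\deg(C_+)\le\deg(1+B)\le J(C_+)+R.$$

Since $1/(2y)\le J(y)+1$, equation 13 also gives $\deg(C_-)\le\pi^2J(C_-)+R$. Proposition 5 and equation 11 give $\deg(C_0)\le J(C_0)+R$. Summing yields $\deg(C)\le\pi^2D+R$.

Alternatively, apply Proposition 5 to $C_-\oplus C_0$. From $Kr/\lambda_{\min}=D(\kappa_F+K)\le2D\kappa_F$ we obtain $1/\min_jC_j\le2D/r$. By equation 11, this block has $\|d\|_2^2\le8D\max(\theta,2D/r)$. Thus $\deg(C)\le D+cD/\sqrt r+R$, which completes equation 1.

*Optimality of $\pi^2$.* Fix $0<\delta<1$, let $\lambda_1=\delta$, and take the other eigenvalues equal. As $K\to\infty$, we have $D\to J(\delta)$. By equation 1, $L^*$ equals some fixed $L$ along a subsequence.

Let $\nu_K$ be the law of $\sqrt K a_1$ under $\sigma$. Take the angular density of an optimal target, as in Corollary 4, and average it over orthogonal maps fixing $e_1$. This gives a univariate polynomial probability density against $\nu_K$, with degree at most $L$ and second moment $\delta$.

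Choose an even $n\in[L/2+2,L/2+3]$. The $n$-point Gauss rule for $\nu_K$ has positive weights and is exact through degree $L+2$. Hence $\delta$ is at least its smallest squared node. The moments of $\nu_K$ converge to Gaussian moments, so the nodes converge to the zeros of $\mathrm{He}_n$. Equation 12 gives $L\ge\pi^2/(2\delta)-7$. Since $J(\delta)\sim1/(2\delta)$ as $\delta\to0$, a diagonal sequence has $D\to\infty$ and $L^*/D\to\pi^2$. $\square$

### A.2 Proof of Proposition 5

We work in $L^2(\gamma)$, where $\partial_j^*=x_j-\partial_j$. The operator $H=2\sum_j\partial_j^*\partial_j$ acts as $2k$ on Hermite polynomials of degree $k$. If $\psi$ has spectrum in $\{H\le L\}$, then $\psi^2$ has degree at most $L$.

*Two identities.* For any positive diagonal $C$, let $\Phi=(d\mathcal N(0,C)/d\gamma)^{1/2}$. Then $\partial_j\Phi=\beta_jx_j\Phi$ with $\beta_j=(1-C_j^{-1})/2$. The variables $g_j=x_j/\sqrt{C_j}$ are independent standard Gaussians under $\Phi^2d\gamma$. Put

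$$\Xi=\tfrac12\sum_jd_j(g_j^2-1),\qquad\mathcal Af=-\Delta f+x^\top C^{-1}\nabla f.$$

For smooth $f$ whose derivatives of all orders grow at most polynomially, differentiation gives

$$H(f\Phi)=\big[(J(C)+\Xi)f+2\mathcal Af\big]\Phi.\tag{14}$$

Since $\mathcal Ag_j=g_j/C_j$, the unit vector $g_j\Phi$ satisfies

$$\|(H-J(C))g_j\Phi\|\le c(1+\|d\|_2).\tag{15}$$

For a real cutoff function $\chi$, set

$$\psi=\chi(H)\Phi,\qquad u=\chi(H-2)g_j\Phi,\qquad w=[\chi(H-2)-\chi(H+2)]g_j\Phi.$$

The relations $\partial_j\chi(H)=\chi(H+2)\partial_j$ and $\partial_j^*\chi(H)=\chi(H-2)\partial_j^*$ give

$$x_j\psi=\sqrt{C_j}\,(u-\beta_jw),\qquad(\partial_j^*-\partial_j)\psi=(u+C_j\beta_jw)/\sqrt{C_j}.$$

The inner product of these two functions is $\|\partial_j^*\psi\|^2-\|\partial_j\psi\|^2=\|\psi\|^2$. Also $(C_j+1)\beta_j=d_j/2$. Whenever $u\neq\beta_jw$, the variance $\widehat C_j=\|x_j\psi\|^2/\|\psi\|^2$ therefore obeys

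$$\frac{C_j}{\widehat C_j}-1=\frac{d_j}2\,\frac{\langle u-\beta_jw,\,w\rangle}{\|u-\beta_jw\|^2}.\tag{16}$$

*Restoring the covariance.* Now let $C$ be the given matrix. Put $S=1+\|d\|_2$ and $\delta_j=|d_j|/(2S)\le\frac12$. For signs $\epsilon_j=\pm1$, define $C'_j=C_je^{\epsilon_j\delta_j}$. When $|y|\le\delta_j$,

$$|C_je^y-C_j^{-1}e^{-y}|\le|d_j|\cosh\delta_j+2S\sinh\delta_j\le3|d_j|.$$

Hence $|d'_j|\le3|d_j|$, and integration in $y$ gives $J(C')\le J(C)+S$.

Apply the identities above to $C'$. Take $\chi$ equal to one below $J(C')+bS$, zero above $J(C')+2bS$, and linear in between. Then $\|w\|\le4/(bS)$ and $|\beta'_j|\le3S/2$. Equation 15 and Chebyshev's inequality give $\|u\|^2\ge1-c/b^2$. For a large absolute constant $b\ge48$, we get $\|u-\beta'_jw\|\ge\frac12$. Equation 16 then yields

$$|C'_j/\widehat C_j-1|\le24\delta_j/b\le\delta_j/2.$$

Thus $|\log(C'_j/\widehat C_j)|\le\delta_j$, which implies $\epsilon_j(\widehat C_j-C_j)\ge0$ for every $j$.

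The density $\psi^2/\|\psi\|^2$ is even in each variable and has degree at most $J(C)+(2b+1)S$. As the signs vary, the resulting covariances meet every closed orthant centered at $C$. No hyperplane can strictly separate them from $C$, so a mixture of these densities has covariance exactly $C$. $\square$

### A.3 Proof of Theorem 6

Let $C$ be the balanced covariance, and note that $C_j^{\pm1}\le m$. Since $\|d\|_\infty/\|d\|_2\to0$, the Lindeberg theorem gives $\Xi/\varsigma\Rightarrow\mathcal N(0,1)$.

*Upper bound.* By dilation, it suffices to approximate $\Phi^2d\gamma$. We localize in $\Xi$ with a quadratic partition of unity and truncate each piece. Fix $\varepsilon,\delta>0$ and a smooth $\phi$ supported in $[-1,1]$ with $\int\phi^2=1$. For $u\in\mathbb R$, set

$$\Psi_u=\delta^{-1/2}\phi\Big(\frac{\Xi/\varsigma-u}{\delta}\Big)\Phi,\qquad\text{so that}\quad\int\Psi_u^2\,du=\Phi^2.$$

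The functions $\mathcal A\Xi=\sum_jd_j(g_j^2-1)/C_j$ and $\|\nabla\Xi\|^2=\sum_jd_j^2g_j^2/C_j$ have $L^2(\Phi^2d\gamma)$ norms at most $cm\varsigma$ and $cm\varsigma^2$. Equation 14 and the chain rule give

$$\int\|(H-D-u\varsigma)\Psi_u\|^2du\le c(\delta^2\varsigma^2+m^2\delta^{-2}+m^2\delta^{-4}).$$

Let $\Pi$ project onto $\{H\le L\}$. Eventually $L-D-u\varsigma\ge\varepsilon\varsigma/2$ for all $u\le\omega-\varepsilon$. Hence

$$\rho^2:=\int_{u\le\omega-\varepsilon}\|\Psi_u-\Pi\Psi_u\|^2du\le c\delta^2/\varepsilon^2+o(1).$$

Let $p_0$ and $f_0$ be the integrals of $(\Pi\Psi_u)^2$ and $\Psi_u^2$ over $u\le\omega-\varepsilon$. Then $f_0\le\Phi^2$ and $\|p_0-f_0\|_{L^1(\gamma)}\le2\rho$. The function $p=p_0+1-\int p_0\,d\gamma$ is a polynomial probability density of degree at most $L$. Its total variation distance from $\Phi^2$ is

$$1-\int\min(p,\Phi^2)\,d\gamma\le1-\int f_0\,d\gamma+2\rho\le\Pr(\Xi/\varsigma>\omega-\varepsilon-\delta)+2\rho.$$

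Pass to the limit along the sequence, then let $\delta\to0$, and finally let $\varepsilon\to0$.

*Lower bound.* Put $\alpha=\varsigma^{-1}(\varsigma/m)^{1/4}$. Then $\alpha\varsigma\to\infty$, $\alpha m\to0$ and $\alpha^3m\varsigma^2\to0$. Fix $u<-\omega$ and define

$$\bar s_j=\frac{C_j}{\kappa_F},\quad k_j=(C_j^2+\alpha^2)^{-1/2},\quad W(a)=\frac12\sum_jk_j\Big(\frac{a_j^2}{\bar s_j}-1\Big),\quad E=\{W\le u\varsigma\}.$$

We first show that laws of bandwidth at most $L$ give vanishing mass to the cone over $E$. Since $E=-E$, Lemma 2 reduces this to bounding $\eta$ in Proposition 3. Take $v_j=1/(\kappa_FC_j)$, and note that these sum to one. The function $s\mapsto\operatorname{arsinh}(\alpha\sqrt{v_j/s})$ is convex, with slope $-\alpha k_j/(2\bar s_j)$ at $\bar s_j$. Its tangent line and the definition of $E$ give

$$\sum_j\operatorname{arsinh}\big(\alpha\sqrt{v_j/s_j}\big)\ge\sum_j\operatorname{arsinh}(\alpha/C_j)-\alpha u\varsigma.$$

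Next, $z^{-1}\operatorname{arsinh}(\alpha z)=\int_0^\alpha(1+y^2z^2)^{-1/2}dy$ is convex in $z^2$, with slope in $[-\alpha^3/6,0]$. Since $\operatorname{tr}C=\operatorname{tr}C^{-1}$,

$$\sum_j(C_j^{-3}-C_j^{-1})=\sum_jd_j^2/C_j\in[0,2m\varsigma^2].$$

The tangent line at $z^2=1$, evaluated at each $z=1/C_j$, therefore yields

$$\sum_j\operatorname{arsinh}(\alpha/C_j)\ge\kappa_F\operatorname{arsinh}\alpha-\alpha^3m\varsigma^2/3.$$

Equation 2 now gives, uniformly over these laws,

$$\log(1/\eta)\ge(D-L)\operatorname{arsinh}\alpha-\alpha u\varsigma-o(1)=\alpha\varsigma(-\omega-u+o(1))\to\infty.$$

It remains to find the Gaussian mass of the cone. The Gaussian direction is distributed as $Y/\|Y\|$ with $Y_j=\sqrt{\bar s_j}\,g_j$. Moreover,

$$W(Y/\|Y\|)=\frac{\sum_jB_j(g_j^2-1)}{2\|Y\|^2},\qquad B_j=k_j-\bar s_j\sum_ik_i,$$

because $\sum_jB_j=0$. Write $\sqrt{1+\alpha^2}\,k_j=C_j^{-1}+q_j$. Taking a difference of squares shows that $|q_j|\le(\alpha m)^2|d_j|$, and

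$$\sqrt{1+\alpha^2}\,B_j=-d_j+q_j-\bar s_j\sum_iq_i.$$

The bounds $\|\bar s\|_2\le(\sqrt K+\|d\|_2)/\kappa_F$ and $\|d\|_1\le\min(\sqrt K\|d\|_2,2\kappa_F)$ imply $\|\bar s\|_2\|d\|_1\le3\|d\|_2$. Hence $\|B+d\|_2=o(\varsigma)$. They also imply $\|\bar s\|_2\le3\|d\|_\infty/\|d\|_2\to0$, so $\|Y\|^2\to1$ in probability.

It follows that $W/\varsigma\Rightarrow\mathcal N(0,1)$ under the Gaussian target. The total variation distance is therefore at least $\Pr(g_1\le u)-o(1)$. Letting $u\uparrow-\omega$ proves equation 8. $\square$

### A.4 Proof of Theorem 9

*Upper bound.* Even polynomials of degree at most $L$ on the sphere form a space of dimension $\binom{K+L-1}L$ that contains the constants. Carathéodory's theorem gives a positive rule with at most that many nodes which integrates this space exactly. By Lemma 7, it is exact for a target of bandwidth $L$.

For the lower bounds, take a rule of size $M$ that is exact for a target $Q$ with covariance $\Sigma$. We may assume that $Q$ is symmetric and $w_1\ge1/M$.

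*Determinant bound.* Let $\mu$ be the angular marginal of $Q$ under the weight $\|x\|^2/K$. Convolve it with a nonnegative zonal polynomial kernel of mass one, obtaining a density $p$. By Lemmas 2 and 7, $\sum_iw_ip(Ua_i)=1$ for every $U$, so $p\le M$. Letting the kernel approach a point mass gives $\mu\le M\sigma$.

Attach an independent $\chi_K$ radius to $\mu$. The resulting law $\nu$ satisfies $\nu\le M\gamma$ and has covariance $\Sigma$. By the Gaussian maximum-entropy bound,

$$\log M\ge\mathrm{KL}(\nu\,\|\,\gamma)\ge-\tfrac12\log\det\Sigma.$$

*Bandwidth bound.* By Lemma 7, the rule cancels some even degree $\ell\ge L$. Applying it to $P_\ell(a_1^\top\cdot)$ gives

$$M\ge1/w_1\ge1+1/|\min P_\ell|,\tag{17}$$

the weighted form of the bound of Bannai et al. (2015). We estimate the minimum over $[-1,1]$ uniformly in $\ell$.

Put $\Lambda_\ell=\ell(\ell+K-2)$ and $f(\theta)=P_\ell(\cos\theta)$. Then $f''+(K-2)\cot\theta\,f'+\Lambda_\ell f=0$. The function $z=-f'/f$ starts at zero and satisfies

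$$z'=z^2-(K-2)z\cot\theta+\Lambda_\ell.$$

Define $\theta_0\in(0,\pi/2)$ by $\tan\theta_0=(K-2)/(2\sqrt{\Lambda_\ell})$. For $\theta<\theta_0$, the right side is negative at $z=\sqrt{\Lambda_\ell}$. Hence $z\le\sqrt{\Lambda_\ell}$ and $f>0$ on $[0,\theta_0]$.

With $b=\Lambda_\ell/(K-1)\ge1$, differentiation on this interval gives

$$\big[(z-b\tan\theta)f\cos^b\theta\,\sin^{K-2}\theta\big]'=(b^2-b)f\tan^2\theta\,\cos^b\theta\,\sin^{K-2}\theta\ge0.$$

Thus $z\ge b\tan\theta$, and so $f(\theta_0)\le\cos^b\theta_0$. The Sonin function $f^2+f'^2/\Lambda_\ell$ is nonincreasing on $(0,\pi/2]$ and is at most $2f(\theta_0)^2$ at $\theta_0$. Since $P_\ell$ is even,

$$|\min P_\ell|\le\sqrt2\Big(1+\frac{(K-2)^2}{4\Lambda_\ell}\Big)^{-\Lambda_\ell/(2K-2)}.$$

The right side decreases in $\Lambda_\ell$, and $\Lambda_\ell\ge\Lambda$. Equation 17 now completes equation 9.

*Orders of growth.* Theorem 1 and $L\ge2$ give $L\asymp1+D$. If $D\le K$, then $\Lambda\asymp KL$. Use $1+y/\sqrt2\ge\sqrt y$ in the bandwidth bound and $\binom{K+L-1}L\le(e(K+L)/L)^L$ in the upper bound. Both resulting logarithms have order $L\log(2+K/L)$, which proves equation 10. If $D\ge K$, then $\Lambda\ge K^2$, and monotonicity in $\Lambda$ gives $M^{\rm ex}\ge e^{cK}$. $\square$
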